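\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Test Error Bounds for SVC and the Cost of Bilevel Tuning with Logistic Loss on Noiseless Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
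\maketitle

\begin{abstract}
Bilevel cross-validation for logistic-loss support vector classification (SVC) is a smooth problem if the upper level uses the logistic loss instead of counting errors. We determine what this choice costs in test error. The features are centered Gaussian with arbitrary covariance, the labels come from a hyperplane through the origin without noise, and the sample size $m$ exceeds a constant multiple of an effective dimension. We first find the test error of SVC with logistic, hinge and squared hinge loss, simultaneously for all hyperparameters $C$ between an explicit threshold and the hard-margin limit, and show that smaller values of $C$ do no better. The upper and lower bounds match up to absolute constants and an additive term of order at most $m^{-1/2}$, apart from logarithms. Three consequences hold to the same accuracy. With the best $C$, the three losses are equally good. For a fixed number of folds, every near-global solution of the logistic bilevel model has the test error of the untuned hard-margin classifier. This error is at most of order $\varepsilon^{2/5}$ if the best $C$ gives error $\varepsilon$, and the exponent $2/5$ is sharp. For truncated power-law spectra, we also prove the hard-margin rate predicted by Cui, Loureiro, Krzakala and Zdeborov\'a and determine when regularization improves it, apart from two boundary exponents.
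\end{abstract}

\noindent\textbf{Keywords:} Support vector classification, Hyperparameter selection, Bilevel optimization, Logistic loss, Regularization path, Test error

\section{Introduction}\label{sec1}

The accuracy of support vector classification (SVC) depends on a hyperparameter $C$, which is usually chosen by cross-validation. Kunapuli et al.\ \cite{Kunapuli} formulate this choice as a bilevel program. Li et al.\ \cite{LiQ} count misclassified validation points at the upper level, which leads to a mathematical program with equilibrium constraints. Wang and Li \cite{WangLi} use the logistic loss at both levels. They obtain a much smaller smooth problem and solve it by a smoothing Newton method. The resulting classifier is still judged by its test error, however, and the smooth model does not minimize an estimate of that error.

The two criteria can select different hyperparameters. Clart\'e et al.\ \cite{Clarte} compare them for isotropic Gaussian features. Berta et al.\ \cite{Berta} show that calibration and the ability to separate the classes are optimized at different amounts of regularization, both in experiments and in an asymptotic model of logistic regression. These works do not bound the largest possible loss of accuracy. Such a bound requires a \emph{lower} estimate of the test error at every $C$, together with a matching upper estimate, for each individual distribution.

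For ridge regression, estimates of this kind are due to Bartlett et al.\ \cite{BLLT}, Tsigler and Bartlett \cite{TB}, and Cheng and Montanari \cite{ChengM}. They rely on the closed form of the estimator. For classification, Montanari et al.\ \cite{MRSY}, Salehi et al.\ \cite{Salehi} and Loureiro et al.\ \cite{Loureiro} compute the limiting error when the dimension and the sample size grow proportionally. Zhou et al.\ \cite{Zhou} prove non-asymptotic upper bounds for general Gaussian covariances. Muthukumar et al.\ \cite{Muthukumar} treat the regime in which every point is a support vector, so that the problem reduces to least squares. Cui et al.\ \cite{Cui} derive the hard-margin rate for noiseless labels and power-law spectra, under the conjecture that the proportional formulas remain valid outside their proved range. To our knowledge, matching finite-sample bounds along the regularization path of SVC have not been available for general covariances.

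In this paper we prove such bounds and use them to evaluate the bilevel model of \cite{WangLi}. We assume Gaussian features, noiseless linear labels and a sample size above an effective dimension (Assumptions \ref{as1} and \ref{as2}). The comparisons below hold with high probability, up to constant factors and an additive term $\sqrt{\Lambda/m}$, where $m$ is the sample size and $\Lambda$ is logarithmic.

There are four contributions. Firstly, we give an explicit formula for the order of the test error, valid for all $C$ above a threshold and for the logistic, hinge and squared hinge losses (Theorem \ref{thm_path}). Smaller values of $C$ do no better. It follows that the three losses are equally accurate after optimal tuning. Secondly, we show that every near-global solution of the logistic bilevel model has the test error of the hard-margin classifier, which needs no tuning (Theorem \ref{thm_cv}). Thirdly, we prove that
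\[
\text{error of the bilevel solution}\ \lesssim\ (\text{error of the best }C)^{2/5}+\sqrt{\Lambda/m},
\]
and that $2/5$ cannot be increased (Theorem \ref{thm_cv} and Proposition \ref{prop_sharp}). Finally, for truncated power-law spectra we prove the rate of \cite{Cui}, apart from two boundary exponents. We also show that the hard margin is suboptimal for smooth targets and slowly decaying spectra, contrary to a heuristic expectation stated there (Corollary \ref{cor_power}).

The proof works directly with the KKT conditions. The multipliers decrease as the fitted margins increase. We show that the ordering by fitted margins is close to the ordering by true margins, so that the multiplier vector lies in a class of small Gaussian width. One random event then controls all $C$ and all three losses.

Sect.\ \ref{sec2} describes the model. Sect.\ \ref{sec3} establishes the uniform estimates and the size of the multipliers. Sect.\ \ref{sec4} determines the test error along the path. Sect.\ \ref{sec5} treats the bilevel model and two examples, and Sect.\ \ref{sec6} concludes.

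\textbf{Notations.} We write $[k]=\{1,\dots,k\}$ and $t_\pm=\max\{\pm t,0\}$. The indicator vector of a set $J$ is $\one_J$. The Euclidean, $l_1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The relations $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise. For a compact set $\mathcal X$, we put $\rad(\mathcal X)=\max_{\xi\in\mathcal X}\|\xi\|$ and $\wid(\mathcal X)=\mathbb E\max_{\xi\in\mathcal X}|\ip{g}{\xi}|$, where $g$ is standard Gaussian.

\section{Bilevel Model for Hyperparameter Selection with Gaussian Data}\label{sec2}

\subsection{The lower and upper levels}

Given training data $(x_i,y_i)\in\R^n\times\{\pm1\}$, $i\in[m]$, the lower-level solution is
\begin{equation}\label{eq_lower}
w_C=\arg\min_{w\in\R^n}\Big\{\frac12\|w\|^2+C\sum_{i=1}^m\ell(y_ix_i^\top w)\Big\},
\end{equation}
where $\ell(t)$ is the logistic loss $\log(1+e^{-t})$, the hinge loss $(1-t)_+$ or the squared hinge loss $(1-t)_+^2$. For each loss, $w_\infty$ denotes the hard-margin classifier, which minimizes $\|w\|$ subject to $y_ix_i^\top w\ge1$ for all $i$.

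In $T$-fold cross-validation the data are split into $T$ parts $\Omega_1,\dots,\Omega_T$ of size $m_1$, independently of their values. Let $w_C^{(j)}$ solve \eqref{eq_lower} with the logistic loss on the $m=(T-1)m_1$ points outside $\Omega_j$. The bilevel model of \cite{WangLi} is
\begin{equation}\label{eq_bilevel}
\min_{C\ge0}\ \CV(C):=\frac1{Tm_1}\sum_{j=1}^T\sum_{(x,y)\in\Omega_j}\log\big(1+e^{-yx^\top w_C^{(j)}}\big).
\end{equation}

\begin{assumption}\label{as1}
The data are independent copies of $(x,y)$, where $x\sim N(0,\Sigma)$ and $y=\operatorname{sign}(w_*^\top x)$. We normalize $w_*^\top\Sigma w_*=1$.
\end{assumption}

Put $p=\Sigma w_*$ and $S=\Sigma-pp^\top\succeq0$. Then $p^\top w_*=1$ and $Sw_*=0$, and we may write
\begin{equation}\label{eq_data}
y_ix_i=s_ip+S^{1/2}g_i,\qquad s_i=|w_*^\top x_i|,
\end{equation}
where the $g_i$ are independent standard Gaussian vectors, independent of $s=(s_i)$. Let $G\in\R^{m\times n}$ have rows $g_i^\top$. We number the data so that $s_0:=0<s_1<\dots<s_m$. With any $w\in\R^n$ we associate
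\begin{equation}\label{eq_coord}
\nu=p^\top w,\qquad b=S^{1/2}w,\qquad\theta=\|b\|,\qquad M=\nu s+Gb.
\end{equation}
Thus $M_i=y_ix_i^\top w$ is the $i$-th margin. The test error $\err(w)=\mathbb P(yx^\top w\le0)$ equals $\pi^{-1}\arctan(\theta/\nu)$ if $\nu>0$, and is at least $1/2$ otherwise.

\subsection{The deterministic error curve}

For $\kappa>0$ define
\begin{gather*}
R=(I+\kappa S)^{-1},\qquad P=I-R=\kappa SR,\qquad D_1(\kappa)=\tr P,\qquad D_2(\kappa)=\tr P^2,\\
K(\kappa)=\min\big\{w^\top Sw+\|w\|^2/\kappa:\ p^\top w=1\big\}=\frac1{\kappa\,p^\top Rp}.
\end{gather*}
The minimizer is $\bar w_\kappa=\kappa K(\kappa)Rp$, and we put $B(\kappa)=\bar w_\kappa^\top S\bar w_\kappa$. Fix $\delta\in(0,1/2]$ and let
\[
\chi=\|w_*\|^2\tr\Sigma\ge1,\qquad \Lambda=\log\frac{m\log(3\chi)}{\delta}.
\]
The function $K$ is continuous and strictly decreasing, and $1/(\kappa\tr\Sigma)\le K(\kappa)\le\|w_*\|^2/\kappa$. Hence for each $C\in(0,\infty]$ the equation
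\begin{equation}\label{eq_fix}
\sqrt{K(\kappa)}=\frac{D_1(\kappa)+\Lambda}{m}+\frac{\kappa}{Cm}
\end{equation}
has a unique solution $\kappa_C$. We define
\begin{equation}\label{eq_E}
\rho_C=\sqrt{K(\kappa_C)},\qquad
E(\kappa)=\Big(B(\kappa)+\sqrt{K(\kappa)}\,\frac{D_2(\kappa)+\Lambda}{m}\Big)^{1/2},\qquad E_C=E(\kappa_C).
\end{equation}
We will see that $\rho_C$ is the effective fraction of support vectors and that $E_C$ is the order of the test error. Since $B\le K$ and $D_2\le D_1$, we have $E_C\le\sqrt2\rho_C$. As $C$ increases, $\rho_C$ decreases continuously from $+\infty$ to $\rho_\infty\ge\Lambda/m$.

\begin{lemma}\label{lem_calc}
(i) $B$ is nonincreasing and $D_1,D_2$ are nondecreasing. For $t\ge1$,
\[
K(t\kappa)\le B(\kappa)+K(\kappa)/t,\qquad B(\kappa)\le t^2B(t\kappa),\qquad D_2(t\kappa)\le t^2D_2(\kappa).
\]
(ii) If $K(\kappa)\asymp K(\kappa')$ and $D_2+\Lambda\lesssim m\sqrt K$ at both points, then $E(\kappa)\asymp E(\kappa')$.\\
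(iii) We have $\rho_C\le\inf_\kappa\{\sqrt{K(\kappa)}+(D_1(\kappa)+\Lambda)/m+\kappa/(Cm)\}\le2\rho_C$. Changing $C$, $m$ and $\Lambda$ by bounded factors changes $\rho_C$ and $E_C$ by bounded factors.
\end{lemma}

\begin{proof}
(i) The monotonicity of $B$ follows by comparing the optimality of $\bar w_\kappa$ and of $\bar w_{t\kappa}$. Testing $K(t\kappa)$ with $\bar w_\kappa$ gives the first inequality. The other claims follow by diagonalizing $S$, since $\kappa K(\kappa)$ is nondecreasing.

(ii) Let $\kappa\le\kappa'$ and $K(\kappa)\le AK(\kappa')$. If $\kappa'\le2A\kappa$, apply (i). Otherwise $\kappa''=\kappa'/(2A)$ exceeds $\kappa$, and (i) gives $K(\kappa')\le B(\kappa'')+K(\kappa')/2$. Hence $B(\kappa)\ge B(\kappa')\ge K(\kappa')/(8A^2)$, and $E\asymp\sqrt K$ at both points.

(iii) For $\kappa\le\kappa_C$ the left side of \eqref{eq_fix} is at least $\rho_C$, and for $\kappa\ge\kappa_C$ the right side is. This proves the claims on $\rho_C$. The claim on $E_C$ follows from (ii).
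\end{proof}

\begin{assumption}\label{as2}
$\rho_\infty\le c_*$, where $c_*>0$ is a sufficiently small absolute constant.
\end{assumption}

By Lemma \ref{lem_calc}(iii), this holds as soon as $m$ exceeds a large constant multiple of $D_1(\kappa)+\Lambda$ at the point where $\sqrt{K(\kappa)}=c_*/2$. In particular, a large constant multiple of $\min\{n,\chi\}+\Lambda$ suffices. The dimension $n$ may be arbitrarily large compared with $m$. The assumption implies $\Lambda\le c_*m$. We define the threshold $C_*\in(0,\infty]$ by $\rho_{C_*}=c_*$. Both assumptions are in force throughout Sects.\ \ref{sec3} and \ref{sec4}.

\section{KKT Conditions of the Lower Level and Their Properties}\label{sec3}

In this section, we first construct an event on which $G$ is controlled uniformly. Then we use the KKT conditions to find the size of the multipliers.

\subsection{Uniform estimates}\label{subsec_unif}

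\begin{lemma}\label{lem_s}
With probability at least $1-\delta/2$,
\begin{gather}
|\{i:|s_i-t|\le r\}|\lesssim mr\qquad(t\ge0,\ r\ge\Lambda/m),\label{S1}\\
s_j-s_i\lesssim(j-i+\Lambda)/m\qquad(0\le i<j\le3m/4),\label{S2}\\
\|s\|\lesssim\sqrt m,\qquad\|s\|_1\asymp m,\qquad s_1\ge e^{-2\Lambda},\qquad\max_i\|x_i\|^2\le e^{2\Lambda}\tr\Sigma.\label{S3}
\end{gather}
\end{lemma}

\begin{proof}
Divide $[0,\infty)$ into intervals of equal half-normal probability, about a large constant times $\Lambda/m$. By Chernoff's inequality, outside probability $\delta/8$ each interval contains $\asymp\Lambda$ points and $s_{\lfloor 3m/4\rfloor}$ lies below the $0.8$-quantile. The half-normal density is bounded above everywhere, and bounded below up to the $0.9$-quantile. This gives \eqref{S1} and \eqref{S2}. The first two parts of \eqref{S3} follow from Gaussian concentration. Each of the last two fails with probability at most $me^{-2\Lambda}\le\delta/m$.
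\end{proof}

From now on $s$ satisfies these bounds. For $J\subseteq[m]$ define
\[
H(J)=\Lambda+\min_{0\le j\le m}\Big(m\sum_{i\in J}|s_i-s_j|\Big)^{1/2}.
\]
Let $W$ be the norm on $\R^m$ whose unit ball is the convex hull of the following vectors:
\begin{itemize}
\item all $\xi$ supported on some set $J$ with $\|\xi\|\le H(J)^{-1/2}$;
\item all $\pm\one_J/\sqrt{\Lambda|J|}$, where $J$ is a nonempty interval of indices.
\end{itemize}
This norm depends on $s$ but not on $G$.

\begin{lemma}\label{lem_W}
We have $|J|\lesssim H(J)$, $\sqrt\Lambda\|\xi\|\le W(\xi)\lesssim\sqrt m\|\xi\|$ and $\wid(\{W\le1\})\lesssim1$. For $\xi\ge0$ and $h\ge2\Lambda$,
\begin{equation}\label{eq_interp}
W(\xi)\lesssim\sqrt h\|\xi\|+\Big(\|\xi\|_1\frac{m\ip{\xi}{s}}{h}\Big)^{1/2},\qquad
\|\xi\|_1\lesssim\sqrt h\|\xi\|+\frac{m\ip{\xi}{s}}{h}.
\end{equation}
\end{lemma}

\begin{proof}
For $h\ge\Lambda$, \eqref{S1} gives
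\[
|\{J:H(J)\le h\}|\le\sum_{j=0}^m e^h\prod_{i=1}^m\big(1+e^{-m|s_i-s_j|/h}\big)\le e^{O(h)}.
\]
Since $H$ is monotone under inclusion, $2^{|J|}\le e^{O(H(J))}$. The comparison with $\|\xi\|$ follows from $\Lambda\le H\lesssim m$. For a standard Gaussian vector $g$,
\[
\mathbb P\big(\|g_J\|>\sqrt{|J|}+t\sqrt{H(J)}\big)\le e^{-t^2H(J)/2}.
\]
Summing over $J$ with the count above bounds the width of the first family by a constant. The second family has $e^{O(\Lambda)}$ members of norm $\Lambda^{-1/2}$, so its width is also bounded.

For \eqref{eq_interp}, let $J_t=\{i:\xi_i>t\}$, and let $t_0$ be the least $t\ge0$ with $H(J_t)\le h$. Then $W((\xi-t_0)_+)\le\sqrt h\|\xi\|$. For $t<t_0$ we have $H(J_t)>h\ge2\Lambda$, so
\[
H(J_t)\le H(J_t)^2/h\le4m\ip{\one_{J_t}}{s}/h.
\]
Integrate $W(\one_{J_t})\le\sqrt{|J_t|H(J_t)}$ over $[0,t_0]$ and apply the Cauchy--Schwarz inequality. For the bound on $\|\xi\|_1$, split the indices at $s_i=h/m$ and use \eqref{S1}.
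\end{proof}

Let $\mathcal K=\{2^j/\tr\Sigma:\ j\in\mathbb Z,\ |j|\le e^{2\Lambda}\}$. The next proof uses a standard decoupling argument for Gaussian chaos; compare \cite{KMR}.

\begin{proposition}\label{prop_G}
Given $s$, with probability at least $1-\delta/2$, the following hold for all $\kappa\in\mathcal K$, $k\in\{1,2\}$, $\xi,\xi'\in\R^m$, $v\in\R^n$ and intervals $J\subseteq[m]$:
\begin{gather}
|\xi^\top(GP^kG^\top-D_kI)\xi'|\lesssim\|P^k\|_F\big(\|\xi\|W(\xi')+W(\xi)\|\xi'\|\big)+W(\xi)W(\xi'),\label{G1}\\
\big|\|P^{k/2}G^\top\xi\|-\sqrt{D_k}\|\xi\|\big|\lesssim W(\xi),\label{G2}\\
|\xi^\top Gf|\lesssim\|f\|W(\xi)\qquad\text{for }f\in\{S^{1/2}Rp,\ PS^{1/2}Rp\},\label{G3}\\
\sum_{i\in J}(g_i^\top P^{k/2}v)_+\ge\tfrac13|J|\,\|P^{k/2}v\|-O\big(\sqrt{|J|(D_k+\Lambda)}\,\|v\|\big).\label{G4}
\end{gather}
\end{proposition}

\begin{proof}
Let $q$ be a large constant multiple of $\Lambda$. For a standard Gaussian matrix $U$ and compact sets $\mathcal X,\mathcal Y$, Chevet's inequality and Gaussian concentration \cite[Chapter 3]{LT} give
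\[
\Big\|\sup_{\xi\in\mathcal X,\,v\in\mathcal Y}|\xi^\top Uv|\Big\|_{L^q}\lesssim\wid(\mathcal X)\rad(\mathcal Y)+\rad(\mathcal X)\wid(\mathcal Y)+\sqrt q\rad(\mathcal X)\rad(\mathcal Y).
\]
For $\mathcal X=\mathcal X_r:=\{\xi:W(\xi)\le1,\ \|\xi\|\le r\}$ with $r\le\Lambda^{-1/2}$, Lemma \ref{lem_W} bounds the right side by
\begin{equation}\label{eq_chevet}
O\big(\rad(\mathcal Y)+r\wid(\mathcal Y)\big).
\end{equation}
Put $F=P^k$. By Jensen's inequality, we may replace $D_kI$ in \eqref{G1} by $G'FG'^\top$ when bounding moments, where $G'$ is an independent copy of $G$. The matrices $U=(G+G')/\sqrt2$ and $U'=(G-G')/\sqrt2$ are independent, and
\[
GFG^\top-G'FG'^\top=UFU'^\top+U'FU^\top.
\]
Condition on $U'$ and apply \eqref{eq_chevet} to $\mathcal Y=FU'^\top\mathcal X_{r'}$. Applying \eqref{eq_chevet} to $U'$ and the image of the unit ball under $F$ gives $\|\rad(\mathcal Y)\|_{L^q}\lesssim1+r'\|F\|_F$. Applying it to $U'$ and the single point $Fg$, and averaging over $g$, gives $\|\wid(\mathcal Y)\|_{L^q}\lesssim\|F\|_F$. Thus the supremum of the left side of \eqref{G1} over $\mathcal X_r\times\mathcal X_{r'}$ has $L^q$ norm $O(1+(r+r')\|F\|_F)$. Only $O(\log m)$ dyadic values of $r$ and $r'$ are needed. Markov's inequality and a union bound over $e^{O(\Lambda)}$ choices prove \eqref{G1}.

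Taking $\xi'=\xi$ gives \eqref{G2}, because $\|P^k\|_F\le\sqrt{D_k}$. Estimate \eqref{G3} follows from \eqref{eq_chevet} for a single point. In \eqref{G4}, each summand has mean $\|P^{k/2}v\|/\sqrt{2\pi}$. By symmetrization and contraction \cite[Theorem 4.12]{LT}, the largest deviation of the sum over $\|v\|\le1$ has mean $O(\sqrt{|J|D_k})$. It is a $\sqrt{|J|}$-Lipschitz function of $G$, so concentration and a union bound finish the proof.
\end{proof}

The rest of Sect.\ \ref{sec3} and all of Sect.\ \ref{sec4} are deterministic on the event of Lemma \ref{lem_s} and Proposition \ref{prop_G}, which has probability at least $1-\delta$.

\begin{lemma}\label{lem_margin}
Let $\kappa\in\mathcal K$, $0<\rho\le1$ and $N=m\rho$. Let $w$ be any vector with $|\nu|\le1$ and $\theta^2+\|w\|^2/\kappa\lesssim\rho^2$. Then $b=P^{1/2}v$ for some $v$ with $\|v\|\lesssim\rho$, and
\begin{equation}\label{U}
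|\xi^\top Gb|\lesssim\rho\big(\sqrt{D_1}\|\xi\|+W(\xi)\big)\qquad(\xi\in\R^m).
\end{equation}
If also $D_1+\Lambda\lesssim N$, then:\\
(i) $\sum_{i\le j}|M_i|\lesssim(j+N)^2/m$ for $j\le3m/4$;\\
(ii) if $\nu=1$, then $|\{i:M_i\le t\rho\}|\lesssim tN$ for $t\ge1$, and $\sum_i(M_i)_-\lesssim N\rho$.
\end{lemma}

\begin{proof}
Take $v=(\kappa R)^{-1/2}w$, so that $\|v\|^2=\theta^2+\|w\|^2/\kappa$, and use \eqref{G2}. For (i), \eqref{S2} gives $s_j\lesssim(j+\Lambda)/m$ and $H([j])\lesssim j+\Lambda$. Now apply \eqref{U} to a sign vector supported on $[j]$.

For (ii), let $J=\{i:M_i\le t\rho\}$ and $h=\Lambda+\sqrt{m\ip{\one_J}{s}}$. Then $|J|\lesssim H(J)\le h$. Since $\ip{\one_J}{s}\le t\rho|J|+|\one_J^\top Gb|$, estimate \eqref{U} gives
\[
h^2\lesssim\Lambda^2+tNh+N\sqrt{Nh}.
\]
Hence $h\lesssim tN$. In particular, $J'=\{i:M_i<0\}$ has $H(J')\lesssim N$, and $\sum_i(M_i)_-\le|\one_{J'}^\top Gb|\lesssim N\rho$.
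\end{proof}

\subsection{The size of the multipliers}

Fix a loss and $C\in(0,\infty]$, and write $w=w_C/\lambda$ with $\lambda>0$. In the notation \eqref{eq_coord}, the KKT conditions are
\begin{equation}\label{KKT}
w=\sum_i\alpha_iy_ix_i=\eta p+S^{1/2}G^\top\alpha,\qquad\eta:=\ip{\alpha}{s},
\end{equation}
where $\alpha_i\in-(C/\lambda)\,\partial\ell(\lambda M_i)$ if $C<\infty$. If $C=\infty$, then $\alpha$ is nonnegative and supported on the smallest margins. In all cases $\alpha\ge0$, $\alpha\ne0$ and $w_*^\top w=\eta>0$. Moreover,
\begin{equation}\label{eq_mono}
\alpha_i>\alpha_j\ \Longrightarrow\ M_i\le M_j.
\end{equation}
Define the weighted mean margin
\[
L=\frac{\ip{\alpha}{M}}{\|\alpha\|_1}=\frac{\|w\|^2}{\|\alpha\|_1}>0.
\]
For $C<\infty$ we have
\begin{equation}\label{eq_l2}
\|\alpha\|^2\le2(C/\lambda)\|\alpha\|_1.
\end{equation}
Indeed, $\alpha_i\le C/\lambda$ for the first two losses, and $\|\alpha\|^2=2(C/\lambda)(1-\lambda L)\|\alpha\|_1$ for the third.

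Choose $\lambda$ so that $\max\{|\nu|,\theta+L\}=1$. For a large constant $A_0$, put
\[
\rho=\max\{\theta+L,\ A_0\Lambda/m\},\qquad N=m\rho.
\]
We take $c_*<1/A_0$, so that $\rho\le1$. Let $\kappa$ be the number of the form $2^j/\tr\Sigma$ with $\kappa\le\|\alpha\|_1/\rho<2\kappa$, and let $a=\kappa/m$. Then
\[
\|\alpha\|_1\asymp\kappa\rho=aN,\qquad\|w\|^2\le2\kappa\rho^2.
\]
From $s_1\|\alpha\|_1\le\eta\le\|w_*\|\|w\|$ and \eqref{S3} we get $\kappa\le e^{4\Lambda}\|w_*\|^2$. From $1\le|\nu|+\theta+L\le3e^\Lambda\sqrt{\tr\Sigma}\,\|w\|$ we get $\kappa\tr\Sigma\gtrsim e^{-2\Lambda}$. Also $\kappa_\infty\le m^2\|w_*\|^2$. Hence $\mathcal K$ contains every $2^j\kappa$ with $j\ge0$ that is at most a constant multiple of $\max\{\kappa,\kappa_\infty\}$. In particular, \eqref{U} applies to $w$. Unless indicated otherwise, $P,R,D_k,K$ and $B$ are evaluated at this $\kappa$.

For a small constant $c_1$ we distinguish three cases:
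\begin{itemize}
\item the \emph{floor case}, $N=A_0\Lambda$;
\item the \emph{hard case}, $N>A_0\Lambda$ and $D_1\ge c_1N$;
\item the \emph{soft case}, $N>A_0\Lambda$ and $D_1<c_1N$.
\end{itemize}
The constants are chosen in the order $c_1$, $A_0$, $c_*$. The constants hidden in the next proposition do not depend on $c_*$.

\begin{proposition}\label{prop_size}
(i) $D_1\lesssim N$ and $\|\alpha\|_1+W(\alpha)+\eta/\rho\lesssim\sqrt N\|\alpha\|$.\\
(ii) If $\rho$ is below a small absolute constant, then $\nu=1$ and $\rho_C\lesssim\rho$. If in addition $C<\infty$, then $\lambda\rho\gtrsim1$.\\
(iii) In the hard and soft cases, $\|\alpha\|\asymp a\sqrt N$, $\eta\asymp\kappa\rho^2$ and $K\gtrsim\rho^2$. In the soft case, also $C<\infty$, $\lambda\rho\lesssim1$ and $C\rho\lesssim C/\lambda\lesssim a$.\\
(iv) $\rho\asymp\min\{\rho_C,1\}$. In the floor and hard cases, $\rho\lesssim\rho_\infty$.\\
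(v) In the hard and soft cases, $\err(w)\le1/8$ implies $\nu\asymp1$, $\theta\asymp\err(w)$ and $K\asymp\rho^2$.
\end{proposition}

\begin{proof}
(i) Put $X=\|\alpha\|_1+W(\alpha)$. By \eqref{KKT}, $P^{1/2}G^\top\alpha=\sqrt\kappa R^{1/2}(w-\eta p)$. The component of this vector orthogonal to $R^{1/2}p$ has norm at most $\sqrt\kappa\|w\|\lesssim\|\alpha\|_1$. The component along $R^{1/2}p$ is $O(W(\alpha))$ by \eqref{G3}. So \eqref{G2} gives
\begin{equation}\label{eq_D1}
\sqrt{D_1}\|\alpha\|\lesssim X.
\end{equation}
If $\rho=1$, then $X+\eta\lesssim\sqrt m\|\alpha\|$ by Lemma \ref{lem_W} and \eqref{S3}. Otherwise $|\nu|=1$. The identity $\nu\eta=L\|\alpha\|_1-\alpha^\top Gb$, together with \eqref{U} and \eqref{eq_D1}, then gives $\eta\lesssim\rho X$. By \eqref{eq_interp} with $h=tN$ and $t\ge1$,
\[
X\lesssim\sqrt{tN}\|\alpha\|+X/\sqrt t.
\]
A large constant $t$ yields $X\lesssim\sqrt N\|\alpha\|$. In both situations \eqref{eq_D1} gives $D_1\lesssim N$.

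(ii) By \eqref{eq_mono} and Chebyshev's sum inequality, $L$ is at most the unweighted mean of $M$. Since $W(\one_{[m]})\le\sqrt{m\Lambda}$, we obtain
\begin{equation}\label{eq_cheb}
0<L\le\nu\|s\|_1/m+O\big(\rho\sqrt{(D_1+\Lambda)/m}\big).
\end{equation}
For small $\rho$ this excludes $\nu=-1$. Thus $\nu=1$ and $K\le\theta^2+\|w\|^2/\kappa\lesssim\rho^2$.

Let $C<\infty$. By (i) and \eqref{eq_l2}, $\|\alpha\|_1\lesssim NC/\lambda$. Every index with $\lambda M_i\le1/2$ has $\alpha_i\ge C/(3\lambda)$, so there are at most $AN$ such indices for some constant $A$. Lemma \ref{lem_margin}(i) with $j=\lceil4AN\rceil$ provides at least $2AN$ indices with $M_i\lesssim\rho$. Therefore $\lambda\rho\gtrsim1$, and $\kappa\lesssim mC/\lambda\lesssim Cm\rho$. For finite or infinite $C$, Lemma \ref{lem_calc}(iii) now gives $\rho_C\lesssim\rho$.

(iii) We first prove $\|\alpha\|\lesssim a\sqrt N$.

\emph{Hard case.} Apply \eqref{eq_interp} with $h$ equal to a small constant times $D_1$. This is allowed if $A_0$ is large. Inserting the result in \eqref{eq_D1} and using the bound on $\eta$ in (i), we get
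\[
\sqrt{D_1}\|\alpha\|\lesssim\|\alpha\|_1+\big(\|\alpha\|_1\sqrt N\|\alpha\|\,N/D_1\big)^{1/2}.
\]
Since $D_1\ge c_1N$, this implies $\sqrt N\|\alpha\|\lesssim\|\alpha\|_1\asymp aN$.

\emph{Soft case.} Write $c_1=\epsilon^3$, take $A_0\ge1/c_1$, and let $j=\lceil\epsilon N\rceil$. Then $s_j\lesssim\epsilon\rho$ and $\sqrt{j(D_1+\Lambda)}\lesssim\epsilon j$. Apply \eqref{U} to $\one_{[j]}$, and apply \eqref{G4} to $-b=P^{1/2}(-v)$. As $\theta+L=\rho$, for small $\epsilon$ these give
\[
\sum_{i\le j}(L-M_i)_+\ge j\big(\max\{L,\theta/3\}-O(\epsilon\rho)\big)\ge j\rho/5.
\]
Applying \eqref{U} to all vectors supported on $[j]$ gives $\sum_{i\le j}(L-M_i)^2\lesssim j\rho^2$. We now fix $\epsilon$. By the Cauchy--Schwarz inequality, the set
\[
J_0=\{i:M_i\le L-\rho/10\}
\]
has $|J_0|\gtrsim N$. This excludes $C=\infty$, where $L$ is the smallest margin.

Let $\alpha_-=\min_{i\in J_0}\alpha_i$. Some index with $M_i\ge L$ has $\alpha_i>0$, so $\alpha_->0$. Whenever $M_i\ge L$, we have $\alpha_i\lesssim\alpha_-e^{-\lambda(M_i-L)}$. For the logistic loss this follows from $(1+e^t)/(1+e^{t+u})\le2e^{-u}$ for $t,u\ge0$. For the other losses it follows from \eqref{eq_mono}, because $\alpha_i=0$ if $\lambda M_i>1$. Since $\sum_i\alpha_i(M_i-L)=0$, we conclude that
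\[
N\rho\lesssim\sum_{M_i\ge L}(M_i-L)e^{-\lambda(M_i-L)}\lesssim\frac1\lambda\sum_{M_i\ge L}e^{-\lambda(M_i-L)/2}.
\]
The count in Lemma \ref{lem_margin}(ii) is available: by (ii), either $\nu=1$, or $\rho\gtrsim1$ and the count is trivial. If $\lambda\rho\ge1$, it bounds the last sum by $O(N)$. Hence $\lambda\rho\lesssim1$.

It follows that $\alpha_i\gtrsim C/\lambda$ on $J_0$. For the logistic loss, use $\lambda M_i\le\lambda\rho\lesssim1$. For the other losses $\lambda L\le1$, so $1-\lambda M_i\ge\max\{1-\lambda\rho,\lambda\rho/10\}\ge1/11$. Summing over $J_0$ gives $C/\lambda\lesssim a$, and \eqref{eq_l2} gives $\|\alpha\|\lesssim a\sqrt N$.

\emph{Both cases.} Part (i) now gives $\|\alpha\|\asymp a\sqrt N$, $W(\alpha)\lesssim\kappa\rho$ and $\eta\lesssim\kappa\rho^2$, with constants independent of $A_0$. For a small constant $c$ and $A_0\ge1/c$, \eqref{S1} and the Cauchy--Schwarz inequality show that the indices with $s_i\le c\rho$ carry at most half of $\|\alpha\|_1$. Thus $\eta\gtrsim\kappa\rho^2$. Add $\kappa Sw$ to both sides of \eqref{KKT} and multiply by $Kp^\top R$. The result is
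\[
\nu K=\eta/\kappa+(S^{1/2}\bar w_\kappa)^\top(G^\top\alpha/\kappa+b).
\]
By \eqref{G3} and $B\le K$, we get $\rho^2\lesssim K+\rho\sqrt K$. Hence $K\gtrsim\rho^2$.

(iv) In the floor case $\rho\lesssim\Lambda/m\le\rho_\infty\le\rho_C$. In the other cases, (iii) shows that both sides of \eqref{eq_fix} are $\gtrsim\rho$ at $\kappa$. Their monotonicity gives $\rho_C\gtrsim\rho$. In the hard case this argument also applies to the equation with $C=\infty$. The reverse bound $\min\{\rho_C,1\}\lesssim\rho$ follows from (ii).

(v) Here $\nu>0$ and $\theta\le\nu/2$. If $\rho<1$, then $\nu=1$. If $\rho=1$, then $L\ge1/2$ and $K\gtrsim1$. For small $c_*$ this forces $\kappa<\kappa_\infty$, so $D_1+\Lambda\le c_*m$. Then \eqref{eq_cheb} gives $\nu\gtrsim1$. Testing $K$ with $w/\nu$ gives $K\lesssim\rho^2$.
\end{proof}

\section{Test Error along the Regularization Path}\label{sec4}

The bound $\theta\le\rho$ is in general far from sharp. In this section, we find the order of $\theta$ by comparing the ordering of the multipliers with the ordering of $s$. Until Theorem \ref{thm_path}, we assume that the hard or soft case holds and that $\err(w)\le1/8$. Put
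\[
\omega=W(\alpha)/\kappa,\qquad\zeta=\sqrt{\rho\Lambda/m}.
\]
By Proposition \ref{prop_size}, $\omega\lesssim\rho$ and $E(\kappa)^2\asymp B+\rho(D_2+\Lambda)/m$.

\subsection{Rearrangement of the multipliers}

Let $t\ge1$ be a power of two with $t\kappa\in\mathcal K$, and let $P_t,R_t,D_{k,t}$ denote the quantities at $t\kappa$. Hidden constants do not depend on $t$. Multiplying \eqref{KKT} by $R_tS^{1/2}$ gives
\begin{equation}\label{eq_split}
b-P_tb=f_t+\frac{P_tG^\top\alpha}{t\kappa},\qquad f_t:=\eta S^{1/2}R_tp.
\end{equation}
Define
\[
e_t=\frac{\sqrt{D_{2,t}}\,\|\alpha\|}{t\kappa}\asymp\frac1t\sqrt{\frac{\rho D_{2,t}}m},\qquad\sigma_t=\|f_t\|+e_t+\frac\omega t.
\]
In \eqref{eq_split}, the component of the last term orthogonal to $f_t$ has norm at most $\theta$. Its component along $f_t$ is $O(\omega/t)$ by \eqref{G3}. This bounds $\|f_t\|$, and \eqref{G2} then bounds $e_t$. We also have $\|f_t\|\le\|f_1\|=\eta\sqrt B/(\kappa K)\asymp\sqrt B$ and $e_t\le e_1$. Altogether,
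\begin{equation}\label{eq_sigma}
\sigma_t\lesssim\theta+\omega/t,\qquad\sigma_t\lesssim E(\kappa)+\omega/t,\qquad\|b-P_tb\|\lesssim\sigma_t.
\end{equation}

Next we subtract from each margin a multiple of its own multiplier. A correction of this form is familiar from leave-one-out analysis \cite{ElKaroui}. Put $\gamma_t=D_{1,t}/(t\kappa)$ and
\[
V:=M-\gamma_t\alpha=\nu s+z+u,\qquad z=GP_tb,\qquad u=Gf_t+\frac{(GP_tG^\top-D_{1,t}I)\alpha}{t\kappa}.
\]
Write $W_t(\xi)=W(\xi)+\sqrt{D_{2,t}}\|\xi\|$. Estimates \eqref{G1}--\eqref{G3} give
\begin{equation}\label{eq_zu}
|\ip z\xi|\lesssim\theta\,W_t(\xi),\qquad|\ip u\xi|\lesssim\sigma_tW_t(\xi)\qquad(\xi\in\R^m).
\end{equation}

\begin{lemma}\label{lem_top}
Let $A$ be sufficiently large and $N\ge2\sqrt A\,\Lambda$. Then $\beta=(\alpha-Aa)_+$ satisfies
\[
\sqrt N\|\beta\|\lesssim\kappa(\theta+\omega),\qquad W(\beta)\lesssim A^{-1/4}\kappa(\theta+\omega),
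\]
with constants independent of $A$.
\end{lemma}

\begin{proof}
Take $t=1$. We claim that
\begin{equation}\label{eq_lip}
\alpha_i\lesssim a+(a/\rho)(V_i)_-\qquad(i\in[m]).
\end{equation}
In the soft case, $\alpha_i\le2C/\lambda+2C(M_i)_-$ and $V\le M$, so this follows from Proposition \ref{prop_size}(iii). In the hard case $\gamma_1\gtrsim\rho/a$. By Lemma \ref{lem_margin}(i) and averaging, some $k\le\lceil N/2\rceil$ has $|M_k|\lesssim\rho$ and $\alpha_k\lesssim a$. If $\alpha_i>\alpha_k$, then $\gamma_1\alpha_i=M_i-V_i\le M_k+(V_i)_-$. This proves \eqref{eq_lip}.

For large $A$, \eqref{eq_lip} gives $-V_i\gtrsim(\rho/a)\beta_i+A\rho$ on the support of $\beta$. Since $\rho/a=N/\kappa$, $\nu\asymp1$ and $D_2\lesssim N$, we obtain
\[
X:=\frac N\kappa\|\beta\|^2+A\rho\|\beta\|_1+\ip\beta s\lesssim-\ip{\beta}{z+u}\lesssim(\theta+\omega)\big(W(\beta)+\sqrt N\|\beta\|\big).
\]
Now $\sqrt N\|\beta\|\le\sqrt{\kappa X}$, and \eqref{eq_interp} with $h=N/\sqrt A$ gives
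\[
W(\beta)\lesssim A^{-1/4}\big(\sqrt{\kappa X}+X/\rho\big).
\]
Since $\theta+\omega\lesssim\rho$, the term $X/\rho$ can be absorbed for large $A$. Thus $X\lesssim\kappa(\theta+\omega)^2$, and both claims follow.
\end{proof}

By \eqref{eq_mono}, the indices can be listed so that $M$ is nondecreasing and $\alpha$ is nonincreasing. Let $I_j$ consist of the first $j$ indices in this list. Then
\begin{equation}\label{eq_layers}
\alpha=\beta+\sum_{j=1}^md_j\one_{I_j},\qquad d_j\ge0,\qquad\sum_jd_j\le Aa,\qquad\sum_jd_j\sqrt j\lesssim a\sqrt{AN}.
\end{equation}
The last bound follows from $\sum_jjd_j\le\|\alpha\|_1$ and the Cauchy--Schwarz inequality. For every $t$, the vector $V$ is also nondecreasing along the list. Hence
\begin{equation}\label{eq_greedy}
\one_{I_j}\ \text{minimizes}\ \ip V\xi\ \text{over}\ \Big\{\xi\in[0,1]^m:\sum_i\xi_i=j\Big\}.
\end{equation}

\begin{lemma}\label{lem_rearr}
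Let $\Delta_j=\one_{I_j}-\one_{[j]}$ and $\sigma=\theta+\omega/t$. For all $j$, we have $\ip s{\Delta_j}\ge0$ and
\[
\|\Delta_j\|^2+W(\Delta_j)\lesssim\Lambda+m\sigma+(m\sigma)^{2/3}D_{2,t}^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the support of $\Delta_j$. Since $|I_j|=j$, we have $\ip s{\Delta_j}=\sum_{i\in J}|s_i-s_j|$. Put $h=\Lambda+\sqrt{m\ip s{\Delta_j}}$. Then $H(J)\le h$, so $\|\Delta_j\|^2+W(\Delta_j)\lesssim h$. By \eqref{eq_greedy}, $\nu\ip s{\Delta_j}\le-\ip{z+u}{\Delta_j}$. Therefore \eqref{eq_sigma} and \eqref{eq_zu} give
\[
h^2\lesssim\Lambda^2+m\sigma\big(h+\sqrt{D_{2,t}h}\big).
\]
Solving for $h$ proves the lemma.
\end{proof}

\subsection{Matching lower and upper bounds}

\begin{proposition}\label{prop_lower}
We have $\omega\lesssim\theta+\zeta$ and $E(\kappa)\lesssim\theta+\zeta$. For every power of two $t\ge1$ with $t\kappa\in\mathcal K$,
\begin{equation}\label{eq_var}
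\rho D_2(t\kappa)/m\lesssim t^2\theta^2+\zeta^2.
\end{equation}
\end{proposition}

\begin{proof}
Let $A$ be a large constant, to be fixed below. If $N<2\sqrt A\,\Lambda$, then $\omega\lesssim\rho\lesssim A^{1/4}\zeta$. Otherwise Lemma \ref{lem_top} applies. With $\sigma=\theta+\omega/t\lesssim\rho$, the bound $e_t\lesssim\sigma$ gives $D_{2,t}\lesssim t^2m\sigma^2/\rho\lesssim t^2m\sigma$. By Lemma \ref{lem_rearr}, $W(\Delta_j)\lesssim\Lambda+t^{2/3}m\sigma$. Insert this and $W(\one_{[j]})\le\sqrt{j\Lambda}$ in \eqref{eq_layers}. Since $\Lambda/m\le\zeta$, we get
\[
\omega\lesssim A^{-1/4}(\theta+\omega)+A\big(\zeta+t^{2/3}\theta+t^{-1/3}\omega\big).
\]
Choose first $A$ and then $t$ as large constants. The terms in $\omega$ on the right are absorbed, and $\omega\lesssim\theta+\zeta$. The first inequality in \eqref{eq_sigma} now gives \eqref{eq_var} for general $t$, and it gives $E(\kappa)\lesssim\theta+\zeta$ for $t=1$.
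\end{proof}

\begin{proposition}\label{prop_upper}
If $\rho$ is below a small absolute constant, then $\theta\lesssim E(\kappa)$.
\end{proposition}

\begin{proof}
Here $\nu=1$. We will choose a large $A$, then a large $t$, and then $\epsilon>0$ with $t\epsilon$ small. Hidden constants are independent of all three. Suppose that $E(\kappa)\le\epsilon\theta$. Since $\theta\le\rho$,
\begin{equation}\label{eq_small}
\rho(D_{2,t}+\Lambda)/m\lesssim t^2\epsilon^2\theta^2,\qquad D_{2,t}+\Lambda\lesssim t^2\epsilon^2m\theta.
\end{equation}
In particular, Lemma \ref{lem_top} applies. Proposition \ref{prop_lower}, \eqref{eq_sigma} and Lemma \ref{lem_rearr} give
\begin{equation}\label{eq_small2}
\omega\lesssim\theta,\qquad\sigma_t\lesssim\theta/t,\qquad\|P_tb\|\ge\theta/2,\qquad W_t(\Delta_j)\lesssim m\theta.
\end{equation}
The inner product of \eqref{KKT} with $P_tw$ is $0\le w^\top P_tw=t\kappa f_t^\top b+\ip z\alpha$. Since $\|f_t\|\lesssim E(\kappa)$, it follows that
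\begin{equation}\label{eq_stat}
\ip z\alpha\ge-O(t\epsilon)\kappa\theta^2.
\end{equation}
We derive a contradiction by bounding $\ip z\alpha$ from above.

\emph{Step 1: an exchange of indices.} Let $k=\lceil cm\theta\rceil$ for a small absolute constant $c$. By \eqref{eq_small}, we may assume $\Lambda\le k\le2cm\theta$. For $k\le j\le m/2$, put
\[
J=\{i:j-k<i\le j,\ z_i>0\},\qquad J'=\{j+1,\dots,j+k\},\qquad\Delta'=\frac{|J|}{k}\one_{J'}-\one_J.
\]
The vector $\one_{[j]}+\Delta'$ is feasible in \eqref{eq_greedy}, so $\ip V{\Delta_j}\le\ip V{\Delta'}$. By \eqref{S2}, $\ip s{\Delta'}\lesssim k^2/m$ and $H(J\cup J')\lesssim k$. Hence $|\ip u{\Delta'}|\lesssim m\theta^2/t$. Applying \eqref{G4} to the interval $\{j-k+1,\dots,j\}$, and \eqref{eq_zu} to $\one_{J'}$, gives
\[
\ip z{\Delta'}\le-k\theta/6+O\big(\theta\sqrt{k(D_{2,t}+\Lambda)}\big).
\]
For small $c$, we conclude that there is an absolute $c'>0$ such that
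\begin{equation}\label{eq_gain}
\ip V{\Delta_j}\le\big(-c'+O(t\epsilon+1/t)\big)m\theta^2\qquad(k\le j\le m/2).
\end{equation}
For all other $j$ we still have $\ip V{\Delta_j}\le0$.

\emph{Step 2: the weight of these values of $j$.} Since $\eta\lesssim\rho\|\alpha\|_1$, the indices for which $s_i$ exceeds a large constant times $\rho$ carry at most a third of $\|\alpha\|_1$. The $k$ largest multipliers carry at most $\sqrt k\|\alpha\|$, which is also at most a third if $c$ is small. Only $O(N)$ indices remain, by \eqref{S1}. Hence the $k$-th largest multiplier is $\gtrsim a$. The multiplier of rank $\lfloor m/2\rfloor+1$ is at most $2\|\alpha\|_1/m\le4a\rho$. For small $\rho$, therefore,
\begin{equation}\label{eq_weight}
\sum_{k\le j\le m/2}d_j\gtrsim a.
\end{equation}

\emph{Step 3: summation.} By \eqref{eq_layers},
\[
\ip z\alpha=\ip z\beta+\sum_jd_j\ip z{\one_{[j]}}+\sum_jd_j\ip z{\Delta_j}.
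\]
By \eqref{eq_zu}, \eqref{eq_small} and Lemma \ref{lem_top}, the first term is $O(A^{-1/4}+t\epsilon)\kappa\theta^2$. The second is at most a constant times
\[
\theta a\sqrt{AN(D_{2,t}+\Lambda)}\lesssim\sqrt A\,t\epsilon\,\kappa\theta^2.
\]
For the third, $\ip s{\Delta_j}\ge0$ and \eqref{eq_small2} give $\ip z{\Delta_j}\le\ip V{\Delta_j}+O(m\theta^2/t)$. With \eqref{eq_gain} and \eqref{eq_weight}, we obtain an absolute $c''>0$ such that
\[
\ip z\alpha\le\big(-c''+O(A^{-1/4}+A/t+At\epsilon)\big)\kappa\theta^2.
\]
For suitable constants $A$, $t$ and $\epsilon$, this contradicts \eqref{eq_stat}.
\end{proof}

\begin{theorem}\label{thm_path}
Under Assumptions \ref{as1} and \ref{as2}, with probability at least $1-\delta$, the following hold simultaneously for the three losses and all $C$.\\
(i) If $C_*\le C\le\infty$, then
\[
\err(w_C)+\sqrt{\rho_C\Lambda/m}\ \asymp\ E_C.
\]
(ii) If $0<C<C_*$, then $\err(w_C)+\sqrt{\Lambda/m}\gtrsim E_{C_*}$.
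\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop_size}, $\rho\asymp\rho_C\le c_*$. For small $c_*$ we thus have $\nu=1$, $\err(w_C)\le1/8$ and $\err(w_C)\asymp\theta$. In the floor case $\theta\le\rho\asymp\Lambda/m$, and both sides are of order $\Lambda/m$. In the other cases, Propositions \ref{prop_lower} and \ref{prop_upper} give $\theta+\zeta\asymp E(\kappa)$. Since $K(\kappa)\asymp\rho^2\asymp K(\kappa_C)$, Lemma \ref{lem_calc}(ii) gives $E(\kappa)\asymp E_C$.

(ii) The constant $c_*$ is now fixed, and $\rho\asymp1$. In the floor case, or if $\err(w_C)>1/8$, the left side is $\gtrsim1$ and there is nothing to prove. Otherwise $K(\kappa)\asymp1\asymp K(\kappa_{C_*})$. Lemma \ref{lem_calc}(ii) and Proposition \ref{prop_lower} give $E_{C_*}\asymp E(\kappa)\lesssim\err(w_C)+\sqrt{\Lambda/m}$.
\end{proof}

\subsection{The best hyperparameter}

Let $\opt_\ell=\inf_{0<C\le\infty}\err(w_C)$ be the smallest test error on the path of the loss $\ell$. Here $C$ is chosen with knowledge of both the sample and the distribution.

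\begin{theorem}\label{thm_opt}
Under Assumptions \ref{as1} and \ref{as2}, on the event of Theorem \ref{thm_path}, each of the three losses satisfies
\begin{gather}
\opt_\ell+\sqrt{\Lambda/m}\ \asymp\ \min_{C_*\le C\le\infty}E_C+\sqrt{\Lambda/m},\label{eq_opt}\\
\err(w_\infty)\ \lesssim\ E_\infty\ \lesssim\ \opt_\ell^{2/5}+\sqrt{\Lambda/m}.\label{eq_25}
\end{gather}
In particular, the order of the left side of \eqref{eq_opt} does not depend on the loss.
\end{theorem}

\begin{proof}
Only the last inequality does not follow directly from Theorem \ref{thm_path}. Fix $C$. We show that $E_\infty\lesssim\err(w_C)^{2/5}+\sqrt{\Lambda/m}$. Recall that $E_\infty\lesssim\rho_\infty\lesssim\rho\le1$. This settles the floor case and the case $\err(w_C)>1/8$. In the remaining cases, $\theta\asymp\err(w_C)$ and $K(\kappa)\asymp\rho^2$.

If $\kappa\ge\kappa_\infty$, then $\rho\asymp\rho_\infty$. By Lemma \ref{lem_calc}(ii) and Proposition \ref{prop_lower}, $E_\infty\asymp E(\kappa)\lesssim\theta+\zeta$, which suffices.

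If $\kappa<\kappa_\infty$, choose a power of two $t\ge1$ with $t\kappa\le\kappa_\infty<2t\kappa$. Testing $K(t\kappa)$ with $w/\nu$ gives
\[
\rho_\infty^2\le K(t\kappa)\lesssim\theta^2+\rho^2/t.
\]
Thus either $\rho_\infty\lesssim\theta$, which suffices, or $t\lesssim\rho^2/\rho_\infty^2$. In the latter case Proposition \ref{prop_lower} gives $B(\kappa_\infty)\le B(\kappa)\lesssim\theta^2+\Lambda/m$ and
\[
\frac{\rho_\infty D_2(\kappa_\infty)}m\lesssim\frac{\rho_\infty}{\rho}\big(t^2\theta^2+\zeta^2\big)\lesssim\frac{\theta^2}{\rho_\infty^3}+\frac\Lambda m.
\]
Consequently,
\[
E_\infty\lesssim\min\{\rho_\infty,\ \theta\rho_\infty^{-3/2}\}+\sqrt{\Lambda/m}.
\]
The minimum is at most $\rho_\infty^{3/5}(\theta\rho_\infty^{-3/2})^{2/5}=\theta^{2/5}$.
\end{proof}

\section{Results for the Bilevel Model}\label{sec5}

In this section, we locate the solutions of \eqref{eq_bilevel} and then work out two families of covariances. The number of folds $T\ge2$ is fixed, and hidden constants may depend on it. The quantities $\Lambda$, $\rho_C$ and $E_C$ refer to the training size $m=(T-1)m_1$.

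\subsection{The selected hyperparameter}

We call $\hat C\in[0,\infty)$ a \emph{near-global solution} of \eqref{eq_bilevel} if
\[
\CV(\hat C)\le2\inf_{C\ge0}\CV(C)+1/m.
\]
Such points always exist, and they include all global minimizers. A \emph{final classifier} $\hat w$ is obtained by solving \eqref{eq_lower} with the logistic loss on all $Tm_1$ points, using any hyperparameter in $[\hat C/2,2\hat C]$. This covers the rescaling by $T/(T-1)$ used in \cite{WangLi}. Let $\hat w_\infty$ be the hard-margin classifier on all $Tm_1$ points, and let $\opt$ be the smallest of the three values $\opt_\ell$ on these points.

\begin{theorem}\label{thm_cv}
Let Assumption \ref{as1} hold, and let $\rho_\infty\le c_T$ for a sufficiently small $c_T>0$ depending only on $T$. With probability at least $1-(2T+1)\delta$, every near-global solution satisfies $\hat C>0$ and $\rho_{\hat C}\asymp\rho_\infty$, and every final classifier satisfies
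\begin{gather}
\err(\hat w)+\sqrt{\rho_\infty\Lambda/m}\ \asymp\ \err(\hat w_\infty)+\sqrt{\rho_\infty\Lambda/m}\ \asymp\ E_\infty,\label{eq_cv1}\\
\err(\hat w)\ \lesssim\ \opt^{2/5}+\sqrt{\Lambda/m}.\label{eq_cv2}
\end{gather}
\end{theorem}

\begin{proof}
Intersect the events of Sect.\ \ref{subsec_unif} for the $T$ training sets, the $T$ validation sets and the full sample. For the validation sets we keep the same $\Lambda$ and $\mathcal K$. This is allowed because that subsection only needs $\Lambda$ to lie between its defining value and a small constant times the sample size.

Let $A$ be a large constant, take $c_T$ so that $Ac_T$ is small, and suppose that $\rho_C\ge A\rho_\infty$. By Proposition \ref{prop_size}(iv), every training set is then in the soft case. Write $w_C^{(j)}=\lambda w$ as before, so that $\lambda\rho\lesssim1$ and $\rho\asymp\min\{\rho_C,1\}$. Lemma \ref{lem_margin} is uniform in $w$. It therefore applies to the margins $M_i$ of $w$ on the validation set $\Omega_j$.

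By part (i) of that lemma, $\gtrsim m_1\rho$ validation points have $|M_i|\lesssim\rho$. Each of them has loss $\gtrsim1$. Hence
\begin{equation}\label{eq_cvlow}
\CV(C)\gtrsim\min\{\rho_C,1\}\qquad\text{whenever }\rho_C\ge A\rho_\infty.
\end{equation}
Now take $C$ with $\rho_C=A\rho_\infty$. Proposition \ref{prop_size}(ii) gives $\nu=1$ and $\lambda\rho\asymp1$. By Lemma \ref{lem_margin}(ii),
\[
\sum_i\log(1+e^{-\lambda M_i})\le\sum_i\big(\lambda(M_i)_-+e^{-\lambda(M_i)_+}\big)\lesssim m_1\rho.
\]
Thus $\inf\CV\lesssim\rho_\infty$, and so $\CV(\hat C)\lesssim\rho_\infty$. For small $c_T$, the identity $\CV(0)=\log2$ and \eqref{eq_cvlow} force $\hat C>0$ and $\rho_{\hat C}\asymp\rho_\infty$.

By Lemma \ref{lem_calc}(ii), $E_{\hat C}\asymp E_\infty$. By Lemma \ref{lem_calc}(iii), these orders do not change when we pass to the full sample and rescale $\hat C$ by a factor of at most two. Theorems \ref{thm_path} and \ref{thm_opt} for the full sample now give \eqref{eq_cv1} and \eqref{eq_cv2}.
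\end{proof}

The proof explains the loss of accuracy. Away from the hard-margin end, the logistic upper level is at least of order $\min\{\rho_C,1\}$, however small the test error $E_C$ may be. It therefore drives $C$ towards that end.

\begin{remark}
Counting validation errors avoids this loss. In the setting of Theorem \ref{thm_cv}, fix one fold and consider a geometric grid of ratio two covering $[1/(m\tr\Sigma),\,m^2\|w_*\|^2]$. It has $O(\log(m\chi))$ points. The lower end is below $C_*$, and $\rho_C\le3\rho_\infty$ at the upper end by Lemma \ref{lem_calc}(iii). Hence, by Lemma \ref{lem_calc} and Theorems \ref{thm_path} and \ref{thm_opt}, some grid point has error $O(\opt_\ell+\sqrt{\Lambda/m})$, where $\opt_\ell$ refers to the training set of this fold. By Hoeffding's inequality, outside a further probability $\delta$, so does the grid classifier with the fewest validation errors.
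\end{remark}

\subsection{Sharpness of the exponent}

\begin{proposition}\label{prop_sharp}
Let $r>0$ be sufficiently small in terms of $T$. In Assumption \ref{as1}, let $\Sigma=\operatorname{Diag}(1,r^2I_d)$ with $d=\lceil rm\rceil$, and let $w_*$ be the first coordinate vector. Suppose that $m$ is so large that $\Lambda/m\le r^5$. With probability at least $1-(2T+1)\delta$, every final classifier satisfies
\[
\err(\hat w)\asymp\err(\hat w_\infty)\asymp r,
\]
whereas logistic-loss SVC with a suitable $C\asymp1/m$ has test error $O(r^{5/2})$. Hence the exponent $2/5$ in \eqref{eq_25} and \eqref{eq_cv2} cannot be increased.
\end{proposition}

\begin{proof}
Here $K(\kappa)=1/\kappa$, $B(\kappa)=0$ and $D_k(\kappa)=d\,(\kappa r^2/(1+\kappa r^2))^k$. For $C=\infty$, both sides of \eqref{eq_fix} are of order $r$ at $\kappa=r^{-2}$. Hence $\rho_\infty\asymp r$, $\kappa_\infty\asymp r^{-2}$ and $E_\infty\asymp r$. The additive term in \eqref{eq_cv1} is $O(r^3)$, so the first claim follows.

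At $C=C_*$ we have $\kappa_C=c_*^{-2}$, and \eqref{eq_fix} gives $C_*\asymp1/m$. Moreover, $E_{C_*}^2\lesssim(dr^4+\Lambda)/m\lesssim r^5$. The same computation holds for the full sample, and Theorem \ref{thm_path} gives the second claim.
\end{proof}

\subsection{Power-law spectra}

We finally consider the model of Cui et al.\ \cite{Cui}, truncated to $n$ coordinates:
\begin{equation}\label{eq_power}
\Sigma=\operatorname{Diag}(j^{-q})_{j\in[n]},\qquad(w_*)_j\propto j^{-(1+q(2r-1))/2}.
\end{equation}
Here $q>1$ is the capacity exponent and $r>0$ is the source exponent. Put $r_1=\min\{r,1/2\}$ and $r_2=\min\{r,1\}$.

\begin{corollary}\label{cor_power}
Let Assumption \ref{as1} hold with \eqref{eq_power}, where $r\notin\{1/2,1\}$ and $m\le n\le e^m$. For large $m$, with probability $1-O(1/m)$, every final classifier satisfies
\[
\err(\hat w)\asymp\err(\hat w_\infty)\asymp m^{-qr_1/(1+qr_1)},
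\]
and each of the three losses satisfies
\[
\opt_\ell\asymp\begin{cases}m^{-2qr_2/(4qr_2+2-q)},&\text{if }r>1/2\text{ and }q<2,\\ m^{-qr_1/(1+qr_1)},&\text{otherwise.}\end{cases}
\]
The constants depend only on $q$, $r$ and $T$. In the first case, the best hyperparameter gives a polynomially faster rate than both the hard-margin classifier and the bilevel model.
\end{corollary}

\begin{proof}
Take $\delta=1/m$, so that $\Lambda\asymp\log m$. The numbers $\pi_j=j^{-q}(w_*)_j^2\asymp j^{-1-2qr}$ sum to one. Put $\phi_j=1/(1+\kappa j^{-q})$. We minimize
\[
(w-w_*)^\top\Sigma(w-w_*)+\|w\|^2/\kappa=(\nu-1)^2+\theta^2+\|w\|^2/\kappa
\]
in two ways: coordinatewise, and first at fixed $\nu$. The minimizer is $\bar w_\kappa/(1+K)$. Comparing the optimal values, and the values of the first term on the left, gives
\[
\frac K{1+K}=\sum_j\pi_j\phi_j,\qquad\frac B{(1+K)^2}=\sum_j\pi_j\phi_j^2-\Big(\sum_j\pi_j\phi_j\Big)^2.
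\]
For $1\lesssim\kappa\le n^q$, split the sums at $j=\kappa^{1/q}$. This gives $K\asymp\kappa^{-2r_1}$ and $\sum_j\pi_j\phi_j^2\asymp\kappa^{-2r_2}$. It also gives $B\asymp\kappa^{-2r_2}$. Indeed, the subtracted square is negligible if $r<1$ and $\kappa$ is large, and otherwise we use the lower bound $\pi_1\pi_2(\phi_1-\phi_2)^2$ for the variance. The eigenvalues of $S$ interlace those of $\Sigma$, so $D_1\asymp D_2\asymp\kappa^{1/q}$.

Equation \eqref{eq_fix} now gives $\kappa_\infty\asymp m^{q/(1+qr_1)}$ and $E_\infty\asymp\rho_\infty\asymp\kappa_\infty^{-r_1}$. Since $\Lambda/m=o(\rho_\infty)$, Theorem \ref{thm_cv} proves the first claim. For $\kappa_{C_*}\le\kappa\le\kappa_\infty$,
\[
E(\kappa)^2\asymp\kappa^{-2r_2}+\kappa^{1/q-r_1}/m+\kappa^{-r_1}\Lambda/m.
\]
The last term is uniformly negligible, as is seen by distinguishing $\kappa^{1/q}\ge\Lambda^2$ from $\kappa^{1/q}<\Lambda^2$. Theorem \ref{thm_path} therefore gives $\err(w_C)\asymp E_C$ for $C\ge C_*$. Since $\kappa_{C_*}\asymp1$, it gives $\err(w_C)\gtrsim1$ for $C<C_*$.

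If $r<1/2$, then $E(\kappa)\gtrsim\kappa_\infty^{-r}\asymp E_\infty$. If $r>1/2$ and $q\ge2$, the first two terms are nonincreasing, so again $E(\kappa)\gtrsim E_\infty$. If $r>1/2$ and $q<2$, the first term decreases and the second increases. They balance at $\kappa^{2r_2+1/q-1/2}=m$, and this value is $o(\kappa_\infty)$. Substitution gives the stated rate.
\end{proof}

\section{Conclusion}\label{sec6}

For Gaussian features, noiseless linear labels and a sample size above the effective dimension, we determined the test error of SVC from the threshold $C_*$ to the hard-margin limit. Up to constants and the additive term $\sqrt{\Lambda/m}$, the choice among the three lower-level losses does not affect the best attainable error, whereas the choice of the upper-level loss does. Counting validation errors attains the best error $\varepsilon$. The logistic upper level attains the hard-margin error, whose worst-case order is $\varepsilon^{2/5}$.

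Theorem \ref{thm_cv} concerns near-global solutions, and it does not describe other local minimizers that a Newton method may return. Noisy labels and non-Gaussian features are also not covered. With label noise the logistic upper level penalizes overconfidence on mislabeled points, so we expect a different comparison with the hard-margin classifier.

\end{document}
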